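# Exact Bayesian Uncertainty via Implicit Regularization, and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational model can be trained on the expected loss alone, with the prior entering only through the initialization. For overparametrized linear regression, Wenger, Coker, Marusic and Cunningham showed that gradient descent on a covariance factor then finds a 2-Wasserstein projection of the prior, and they left other parametrizations open. The variance of this projection can exceed the posterior variance by a factor of order $\kappa$, the condition number of the prior. We determine how far a change of parametrization can improve on this. Gradient flow on the *inverse* of the factor converges to the exact posterior covariance from every initialization, but its loss decays as $t^{-1/2}$ instead of exponentially. We prove that a slowdown is unavoidable for smooth parametrizations, of any dimension, that do not understate the posterior variance. Improving the factor to $o(\kappa)$ sends the parameters to infinity and rules out the rate $t^{-1-\epsilon}$, while exact recovery is possible at rate $t^{-1+\epsilon}$. For rotation-equivariant parametrizations whose Jacobian is bounded wherever the covariance is, a factor $\kappa^a$ with $a<1$ limits the rate to $t^{-1/(2-a)}$. The inverse factor is therefore optimal in this class.

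## 1 Introduction

When many models fit the training data, the optimizer and the parametrization decide which one is learned [1]. Implicit Bias Variational Inference (IBVI) [2] uses this effect in place of the divergence term of variational inference. It initializes a Gaussian $\mathcal N(\mu,SS^\top)$ at the prior and minimizes the expected loss over $(\mu,S)$. In linear regression the result is the interpolating Gaussian nearest to the prior in 2-Wasserstein distance.

However, for an anisotropic prior this Gaussian can be far from the Bayesian posterior. Anisotropic priors arise whenever the outcome of earlier training serves as the prior for new data. Since the characterization in [2] depends on the factorization $\Sigma=SS^\top$, its authors pose the implicit bias of other covariance parametrizations as an open problem [2, Section 3.3].

In this work, we ask how close to the posterior *any* parametrization can get, and how quickly. Table 1 summarizes the answer.

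| Parametrization | Variance inflation | Expected loss at time $t$ |
|---|---|---|
| Factor $SS^\top$ [2] | $(\kappa+1)^2/(4\kappa)$ | $e^{-\Omega(t)}$ |
| Inverse factor (Theorem 1) | $1$ | $O(t^{-1/2})$ |
| Any (Theorem 2a) | $o(\kappa)$ | not $O(t^{-1-\epsilon})$ |
| Deep inverse factor (Theorem 2b) | $1$ | $O(t^{-1+\epsilon})$ |
| Any satisfying Assumption 2 (Theorem 3a) | $O(\kappa^a)$, $a<1$ | not $o(t^{-1/(2-a)})$ |

*Table 1: Accuracy versus speed.* Inflation is the worst-case ratio of learned to posterior variance. Both lower bounds use Assumption 1.

**Contributions** We give an explicit parametrization, independent of the prior and the data, whose implicit bias is Bayesian conditioning of the covariance (Theorem 1). Applied to an augmented linear model, it recovers the full posterior, including the mean and observation noise (Corollary 1). We then prove lower bounds with matching constructions, for general parametrizations (Theorem 2) and for equivariant ones (Theorem 3). In particular, among parametrizations that do not understate the posterior variance and whose parameters converge, the inflation of the Wasserstein projection is optimal up to a constant.

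## 2 Background

Consider the linear model $f_w(x)=x^\top w$ with data $X\in\mathbb R^{N\times P}$ and $y\in\mathbb R^N$, where $1\le\operatorname{rank}X=N<P$. Let $A=X^\top X$, and let the columns of $U$ be an orthonormal basis of $\operatorname{null}(X)$. We write $\|\cdot\|$ for the Euclidean and operator norms. Matrix-valued parameters carry the Frobenius inner product.

**Training via the Expected Loss** For $q_\theta=\mathcal N(\mu(\theta),\Sigma(\theta))$, the objective is
$$
\bar\ell(\theta)=\tfrac12\mathbb E_{q_\theta}\|Xw-y\|^2=\tfrac12\|X\mu-y\|^2+\tfrac12\operatorname{tr}(X\Sigma X^\top). \tag{1}
$$
Gradient flow is $\dot\theta_t=-\nabla\bar\ell(\theta_t)$, and $q_{\theta_0}=\mathcal N(\mu_0,\Sigma_0)$ plays the role of the prior.

**Bayesian Conditioning** Distributions with zero loss are supported on $\{Xw=y\}$. Their Bayesian counterpart is the prior conditioned on this event. For a prior covariance $\Sigma\succ0$, it has covariance
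$$
\mathcal C_X(\Sigma)=\Sigma-\Sigma X^\top(X\Sigma X^\top)^{-1}X\Sigma=U(U^\top\Sigma^{-1}U)^{-1}U^\top. \tag{2}
$$
For a single observation $(x,y)$ we write $\mathcal C_x$.

**The Wasserstein Projection** If $\Sigma=SS^\top$, then $S_t=e^{-tA}S_0$, and the limiting covariance is $U(U^\top\Sigma_0U)U^\top$ [2]. The directions seen in training are thus marginalized out instead of conditioned on. If $\Sigma_0$ has condition number $\kappa$, the matrix Kantorovich inequality [3] gives
$$
\mathcal C_X(\Sigma_0)\preceq U(U^\top\Sigma_0U)U^\top\preceq\frac{(\kappa+1)^2}{4\kappa}\,\mathcal C_X(\Sigma_0). \tag{3}
$$
The constant is attained by one observation, namely the sum of orthonormal eigenvectors for the two extreme eigenvalues of $\Sigma_0$.

## 3 Bayesian Uncertainty via Implicit Regularization

### 3.1 Training the Inverse Factor

We keep the objective (1) and the optimizer, and parametrize
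$$
w=\mu+B^{-1}z,\qquad z\sim\mathcal N(0,I),\qquad \Sigma=(B^\top B)^{-1},
$$
where $B$ is a dense invertible matrix. The covariance part of the loss and its gradient are
$$
L(B)=\tfrac12\|XB^{-1}\|_F^2,\qquad \nabla L(B)=-B^{-\top}A\Sigma. \tag{4}
$$
Under gradient flow the precision $\Lambda=B^\top B$ satisfies $\dot\Lambda=A\Sigma+\Sigma A$. Hence $U^\top\Lambda U$ is conserved, and by (2) so is the posterior covariance.

Conservation alone does not identify the limit, because conditioning is discontinuous at singular covariances. Indeed, the flow on $S$ conserves the same quantity. What distinguishes the inverse factor is that the gain matrix $\Sigma X^\top(X\Sigma X^\top)^{-1}$ stays bounded.

### 3.2 Computational Efficiency

In terms of $S=B^{-1}$, a gradient step on $B$ reads
$$
S_{k+1}=(I+\eta_k\Sigma_kA\Sigma_k)^{-1}S_k. \tag{5}
$$
By the Woodbury identity this is a rank-$N$ update costing $O(P^2N)$, the same order as an exact gradient step on a square factor. No copy of the prior is stored.

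### 3.3 Related Work

The closest work is IBVI [2] and its follow-up on sampling noise and the edge of stability [4], both of which use the factor $S$. Whitening the weights by the prior makes optimization produce exact posterior samples [5], but the parametrization is then tied to that one prior. Natural gradient flow is related to Kalman filtering [6, 7]. On (1) it gives $\Lambda_t=\Lambda_0+tA$, so it reaches the posterior at rate $1/t$ by changing the optimizer. Mirror flows, of which this is an example, can be rewritten as gradient flows [8], in general on a submanifold supplied by Nash's embedding theorem [9]. Our constructions are explicit and hold from every point of an open parameter space, and our lower bounds also allow initializations restricted to an invariant submanifold. The impossibility results of [10] concern factorized families, which cannot represent the posterior. The obstruction here comes from the dynamics.

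Several ingredients are known. Triangular precision factors are used in KL-regularized inference [11], and the maps $B\mapsto(B^\top B)^{-p}$ underlie the Alpha Procrustes metrics [12]. The conserved quantity above is a conservation law of the kind induced by symmetry [13]. The quadratic maps in Theorem 2b are classical harmonic morphisms built from Clifford systems [14]. Our lower bounds use Łojasiewicz's path-length argument and Glaeser's inequality for nonnegative functions, both of which we derive where needed.

## 4 Theoretical Analysis

### 4.1 Exact Recovery of the Posterior

**Theorem 1** (Implicit Bias of the Inverse Factor). *Let $B_0$ be any invertible matrix and $\Sigma_0=(B_0^\top B_0)^{-1}$.*

*(a) Gradient flow exists for all $t\ge0$, and $\Sigma_t\to\mathcal C_X(\Sigma_0)$. More precisely, $\Sigma_t\succeq\mathcal C_X(\Sigma_0)$ and, with $K_0=\Sigma_0X^\top(X\Sigma_0X^\top)^{-1}$,*
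$$
L(B_t)\le\frac{N\|X\|}{4\sqrt t},\qquad \operatorname{tr}\big(\Sigma_t-\mathcal C_X(\Sigma_0)\big)\le2\|K_0\|_F^2\,L(B_t).
$$

*(b) Let $0<\varepsilon\le1/10$ and $0\le\gamma<1$. Run gradient descent on $B$ with learning rates*
$$
\eta_k=\frac{\varepsilon}{\|\Sigma_0\|L(B_0)}\Big(\frac{L(B_0)}{L(B_k)}\Big)^{\gamma}.
$$
*Then $L(B_k)=O(k^{-1/(2-\gamma)})$, and $\Sigma_k$ converges to a limit satisfying*
$$
\Big(1+\frac{2\varepsilon}{1-\gamma}\Big)^{-1}\mathcal C_X(\Sigma_0)\preceq\Sigma_\infty\preceq\mathcal C_X(\Sigma_0).
$$

*Proof.* See Section S1.1. ∎

Theorem 1 replaces the factor in (3) by $1$. With a constant learning rate ($\gamma=0$), the limit is within a factor $1+2\varepsilon$ of the posterior covariance, whatever the condition number.

A free mean parameter still converges to the Euclidean projection of $\mu_0$. To obtain the posterior mean as well, we treat the label as one more feature.

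**Corollary 1** (Full Posterior). *Let $\sigma\ge0$. Initialize a centered Gaussian on $(w,\xi,\tau)\in\mathbb R^{P+N+1}$ by $w=\tau\mu_0+\Sigma_0^{1/2}z$, with $z,\xi,\tau$ independent standard normal. Train its inverse factor by gradient flow on $\frac12\mathbb E\|Xw+\sigma\xi-\tau y\|^2$. Then the law of $w$ given $\tau=1$ converges to the posterior for the prior $\mathcal N(\mu_0,\Sigma_0)$ and the observation model $y=Xw+\sigma\xi$.*

*Proof.* See Section S1.1. ∎

### 4.2 Arbitrary Parametrizations

We now ask whether the slow convergence in Theorem 1 can be avoided.

**Definition 1** (Parametrization). A parametrization is a $C^\infty$ map $\theta\mapsto(\mu(\theta),\Sigma(\theta))$, with $\Sigma(\theta)\succeq0$, on an open set $\Theta\subseteq\mathbb R^D$. We require that $\{\theta\in\Theta:\|\mu\|\le\beta,\ \|\Sigma\|\le\beta\}$ be closed in $\mathbb R^D$ for every $\beta$.

The closedness condition is automatic when $\Theta=\mathbb R^D$. The definition covers factors, log-Cholesky coordinates, matrix exponentials, precision matrices, inverse factors and smooth hypernetworks. The dimension $D$ is arbitrary, and mean and covariance may share parameters.

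The lower bounds need only datasets with a single observation. We assume that any state reached in training may serve as a prior, and that uncertainty is never understated by more than a constant factor.

**Assumption 1.** There are a nonempty set of initializations $\mathcal I\subseteq\{\theta:\Sigma(\theta)\succ0\}$ and a constant $c_0\in(0,1]$ such that, for every $\theta\in\mathcal I$ and every observation $(x,y)$ with $x\ne0$:

1. gradient flow from $\theta$ exists for all $t\ge0$ and stays in $\mathcal I$;
2. $(\mu_t,\Sigma_t)$ converges to a limit with zero expected loss;
3. $\Sigma_\infty\succeq c_0\,\mathcal C_x(\Sigma(\theta))$.

For $\theta\in\mathcal I$, let $\kappa(\theta)$ be the condition number of $\Sigma(\theta)$, and define the *variance inflation*
$$
M(\theta)=\inf\{M:\ \Sigma_\infty\preceq M\,\mathcal C_x(\Sigma(\theta))\text{ for every observation }(x,y)\}\in[c_0,\infty].
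$$
The square factor and the inverse factor both satisfy Assumption 1, with $c_0=1$ and all nondegenerate initializations. Their inflations are $(\kappa+1)^2/(4\kappa)$ and $1$, respectively. Under Assumption 1 the limit $\Sigma_\infty$ has rank exactly $P-1$, so $\kappa(\theta_t)\to\infty$ along every trajectory.

**Theorem 2** (Optimal Rate over All Parametrizations).

*(a) Suppose Assumption 1 holds. For Lebesgue-almost every observation $(x,y)$ and every $\theta_0\in\mathcal I$,*
$$
\limsup_{t\to\infty}\frac{M(\theta_t)}{\kappa(\theta_t)}>0\qquad\text{or}\qquad\|\theta_t\|\to\infty.
$$
*In the second case, $\limsup_{t\to\infty}t^{1+\epsilon}\,\bar\ell(\theta_t)=\infty$ for every $\epsilon>0$.*

*(b) For every $P\ge2$ and $\epsilon>0$ there is a parametrization of all nondegenerate Gaussians for which, from every initialization and on every dataset, $\Sigma_t\to\mathcal C_X(\Sigma_0)$ and $\bar\ell(\theta_t)=O(t^{-1+\epsilon})$.*

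*Proof.* See Section S1.2. ∎

The regression theorem of [2] assumes that the parameters converge. Theorem 2 shows that under this hypothesis and Assumption 1, inflation of order $\kappa$ cannot be avoided. Any improvement to $o(\kappa)$ forfeits exponential convergence, and the supremum of the achievable rate exponents is then exactly $1$.

Whitening is consistent with this result. It is exact at one prior, but its inflation grows linearly in $\kappa$ at the states it subsequently visits.

### 4.3 Equivariant Parametrizations

The construction in Theorem 2b gains speed by letting its Jacobian grow without bound. We obtain a sharper trade-off for parametrizations that, like the factor $S$, do not do this and have no preferred basis in weight space.

**Assumption 2.**

1. The mean and the covariance depend on disjoint sets of coordinates of $\theta$.
2. There is a continuous orthogonal representation $\pi$ of $SO(P)$ on $\mathbb R^D$ that preserves $\Theta$ and satisfies $\Sigma(\pi(O)\theta)=O\Sigma(\theta)O^\top$.
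3. The Jacobian of $\Sigma$ is bounded on each set $\{\theta:\|\Sigma(\theta)\|\le\beta\}$.

**Theorem 3** (Trade-off Between Inflation and Rate).

*(a) Suppose Assumptions 1 and 2 hold. For every observation with $x\neq0$ and every $\theta_0\in\mathcal I$, there is $c>0$ such that for all large $t$,*
$$
M(\theta_t)\,(1+\|\theta_t\|)^2\ge c\,\kappa(\theta_t). \tag{6}
$$
*If moreover $M\le C\kappa^a$ on $\mathcal I$ for some $a\in[0,1)$, then*
$$
\limsup_{t\to\infty}\ t^{1/(2-a)}\,\bar\ell(\theta_t)>0.
$$

*(b) Let $a=0$ and $P\ge2$, or let $a\in[0,1)$ and $P=2$. Then $\Sigma=(B^\top B)^{-1/(1-a)}$ with a free mean satisfies both assumptions, with $\mathcal I=\Theta$ and $c_0=1$. It has $M\le\kappa^a$ and $\bar\ell(\theta_t)=O(t^{-1/(2-a)})$.*

*Proof.* See Section S1.3. ∎

The factor and its inverse lie at the two ends of (6). The factor keeps its parameters bounded and has inflation of order $\kappa$. The inverse factor has no inflation, and its parameters must grow at least as $\sqrt\kappa$. Under Assumptions 1 and 2, no parametrization with bounded inflation improves on its rate $t^{-1/2}$.

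**Limitations** The results concern linear regression, full-rank priors and exact gradients. The lower bounds are for gradient flow and hold along a sequence of times. For $0<a<1$ we match Theorem 3a only when $P=2$. The posterior mean uses the augmented model of Corollary 1. We do not know whether some parametrization yields both posterior moments from every initialization on the unaugmented loss.

## 5 Conclusion

The Wasserstein bias of unregularized variational training is a consequence of training the covariance factor. Training its inverse gives Bayesian conditioning instead, at the same order of cost per step. Convergence is then polynomial, and under our assumptions this is necessary. The optimal exponent is $1$ over all parametrizations, and $1/2$ over those satisfying Assumption 2. Extending the construction to low-rank covariances and sampled gradients would be the next step towards deep networks.

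# Supplementary Material

## S1 Theoretical Results

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma S1** (Path Length). *Along the gradient flow of a nonnegative loss $\bar\ell$, the path on $[t,t']$ has length at most $\sqrt{(t'-t)\bar\ell(\theta_t)}$. Consequently, for $t\ge1$,*
$$
\|\theta_t\|\le\|\theta_1\|+\sum_{0\le j\le\log_2t}\sqrt{2^j\,\bar\ell(\theta_{2^j})}.
$$

*Proof.* Apply Cauchy–Schwarz to $\int_t^{t'}\|\dot\theta\|^2=\bar\ell(\theta_t)-\bar\ell(\theta_{t'})$, and sum over dyadic intervals. ∎

In particular, suppose $\mu_t$ and $\Sigma_t$ stay bounded. By Lemma S1 and the closedness in Definition 1, the flow then remains in a compact subset of $\Theta$ on bounded time intervals. It therefore exists for all time.

Both lower bounds rest on the next lemma. Fix an observation $(x,y)$ and a matrix $W\in\mathbb R^{P\times(P-1)}$ such that $[x,W]$ is invertible. Define
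$$
Q=W^\top\Sigma W,\qquad v=x^\top\Sigma x,\qquad r=W^\top\Sigma x,\qquad \rho=r^\top Q^{-1}r/v.
$$
For $\Sigma\succ0$, the number $\rho\in[0,1)$ is the squared multiple correlation between $x^\top w$ and $W^\top w$. When $\rho$ is near $1$, conditioning removes almost all variance from some direction of $W^\top w$. The lemma says that this cannot happen if the flow decorrelates the two, or converges, along a short path.

**Lemma S2** (Decorrelation). *Suppose Assumption 1 holds. Let $\theta\in\mathcal I$, let $\alpha,g,s>0$, and let $\delta\in(0,1)$. Suppose that at every point which the flow from $\theta$ on $(x,y)$ reaches within path length $s$,*

1. *$Q\succeq\alpha I$, and*
2. *$\rho>1-\delta$ implies $\|\nabla\bar\ell\|\ge g\sqrt{\bar\ell}$.*

*If $4\bar\ell(\theta)<g^2s^2$, then*
$$
M(\theta)\ge\frac{c_0\,\alpha\,\delta}{\|Q(\theta)\|\,(1-\rho(\theta))}.
$$

*Proof.* We have $W^\top\mathcal C_x(\Sigma)W=Q-rr^\top/v$. Cauchy–Schwarz gives the first inequality below, and the test vector $Q^{-1}r$ (any nonzero vector if $r=0$) gives the second:
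$$
Q-rr^\top/v\succeq(1-\rho)Q,\qquad\lambda_{\min}(Q-rr^\top/v)\le(1-\rho)\|Q\|. \tag{S1}
$$

Let $t_1\in[0,\infty]$ be the first time at which $\rho\le1-\delta$ or the path length equals $s$. Before $t_1$,
$$
-\frac{d}{dt}\sqrt{\bar\ell}=\frac{\|\nabla\bar\ell\|^2}{2\sqrt{\bar\ell}}\ge\frac g2\|\dot\theta_t\|.
$$
So the length up to $t_1$ is at most $2\sqrt{\bar\ell(\theta)}/g<s$.

If $t_1=\infty$, then $W^\top\Sigma_\infty W\succeq\alpha I$. Otherwise $\rho(\theta_{t_1})\le1-\delta$. The point $\theta_{t_1}$ lies in $\mathcal I$, and the flow from it has the same limit. Assumption 1 at $\theta_{t_1}$ and (S1) then give
$$
W^\top\Sigma_\infty W\succeq c_0\alpha\delta I,
$$
which therefore holds in both cases. If $M(\theta)<\infty$, we also have $W^\top\Sigma_\infty W\preceq M(\theta)\,W^\top\mathcal C_x(\Sigma(\theta))W$. Comparing smallest eigenvalues and using (S1) proves the claim. ∎

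### S1.1 The Inverse Factor (Proofs of Theorem 1 and Corollary 1)

**Preliminaries** Write $S=B^{-1}$, $G=\nabla L(B)=-S^\top A\Sigma$ and $\beta=\|\Sigma_0\|$. With $X^\dagger=X^\top(XX^\top)^{-1}$, define
$$
V=X\Sigma X^\top,\qquad \Gamma=U^\top\Lambda U,\qquad Z=U^\top\Lambda X^\dagger,\qquad K=\Sigma X^\top V^{-1}.
$$
Insert $I=X^\dagger X+UU^\top$ between $\Lambda$ and $\Sigma$ in the identity $U^\top\Lambda\Sigma X^\top=0$. This gives
$$
U^\top\Sigma X^\top=-\Gamma^{-1}ZV. \tag{S2}
$$
Together with (2), it follows that
$$
K=X^\dagger-U\Gamma^{-1}Z,\qquad\Sigma=U\Gamma^{-1}U^\top+KVK^\top. \tag{S3}
$$
Since $X\Sigma^2X^\top\succeq V^2/\|X\|^2$ and $\operatorname{tr}V=2L$, we also have
$$
\|G\|_F^2=\operatorname{tr}(VX\Sigma^2X^\top)\ge\frac{\operatorname{tr}V^3}{\|X\|^2}\ge\frac{8L^3}{N^2\|X\|^2}. \tag{S4}
$$

**Gradient Flow** We have $\dot S=-\Sigma A\Sigma S$. Thus $S^\top S$ is nonincreasing in the semidefinite order, and $\|\Sigma_t\|\le\beta$. The free mean converges exponentially, so the flow exists for all time. By (S4), $\frac d{dt}L^{-2}\ge16/(N\|X\|)^2$, which proves the bound on $L$.

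From $\dot\Lambda=A\Sigma+\Sigma A$, $AU=0$, $AX^\dagger=X^\top$ and (S2), we obtain
$$
\dot\Gamma=0,\qquad\dot Z=-\Gamma^{-1}ZV.
$$
Hence $F=\Gamma^{-1}Z$ satisfies
$$
\frac d{dt}\|F\|_F^2=-2\operatorname{tr}(F^\top\Gamma^{-1}FV)\le0,
$$
and $\|K\|_F^2=\|X^\dagger\|_F^2+\|F\|_F^2$ is nonincreasing. By (S3),
$$
\Sigma_t-\mathcal C_X(\Sigma_0)=K_tV_tK_t^\top.
$$
This matrix is positive semidefinite, with trace at most $2\|K_0\|_F^2L(B_t)$. This proves (a).

**Gradient Descent** Write $L_k=L(B_k)$. Since $B_{k+1}=B_k(I+\eta_k\Sigma_kA\Sigma_k)$, every iterate is invertible, and (5) gives $\|\Sigma_k\|\le\beta$.

Suppose inductively that $L_k\le L_0$, so that $\eta_k\beta L_k\le\varepsilon$. Dropping the index $k$, put $Y=XS$ and
$$
E=\eta GS=-\eta(S^\top AS)(S^\top S).
$$
Then $\|E\|\le2\eta\beta L\le1/5$ and $\|E\|^2\le\eta^2\beta\|G\|_F^2$. Moreover,
$$
XB_{k+1}^{-1}=Y(I-E)^{-1},\qquad\langle Y,YE\rangle=-\eta\|G\|_F^2.
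$$
Expand $\|Y(I-E)^{-1}\|_F^2$ in powers of $E$. The terms of degree at least two sum to at most
$$
\|Y\|_F^2\big[(1-\|E\|)^{-2}-1-2\|E\|\big]\le10L\|E\|^2.
$$
Therefore
$$
L_{k+1}\le L_k-\eta_k(1-5\eta_k\beta L_k)\|G_k\|_F^2\le L_k-\tfrac12\eta_k\|G_k\|_F^2, \tag{S5}
$$
which closes the induction.

By (S4) and (S5), $L_{k+1}\le L_k-cL_k^{3-\gamma}$. By convexity, $L_k^{-(2-\gamma)}$ increases by at least $(2-\gamma)c$ per step, which gives the stated rate. From (S5) we also get
$$
\sum_k\eta_k^2\|G_k\|_F^2\le2\sum_k\eta_k(L_k-L_{k+1})\le\frac{2\varepsilon}{\beta L_0^{1-\gamma}}\int_0^{L_0}u^{-\gamma}\,du=\frac{2\varepsilon}{\beta(1-\gamma)}. \tag{S6}
$$

The precision evolves as
$$
\Lambda_{k+1}=\Lambda_k+\eta_k(A\Sigma_k+\Sigma_kA)+\eta_k^2G_k^\top G_k.
$$
Hence $\Gamma_k$ increases to a limit $\Gamma_\infty$. Since $\Gamma_0\succeq I/\beta$, the bound (S6) yields
$$
\Gamma_0\preceq\Gamma_\infty\preceq\Big(1+\frac{2\varepsilon}{1-\gamma}\Big)\Gamma_0.
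$$
Next, by (S2),
$$
Z_{k+1}=Z_k-\eta_k\Gamma_k^{-1}Z_kV_k+\eta_k^2U^\top G_k^\top G_kX^\dagger.
$$
The operator $Z\mapsto\eta_k\Gamma_k^{-1}ZV_k$ is self-adjoint and positive semidefinite for the Frobenius inner product. Its norm is at most $2\eta_k\beta L_k\le1$. So
$$
\|Z_{k+1}\|_F\le\|Z_k\|_F+\eta_k^2\|G_k\|_F^2\|X^\dagger\|,
$$
and $Z_k$ is bounded by (S6). Thus $K_k$ is bounded while $V_k\to0$, and (S3) gives $\Sigma_k\to U\Gamma_\infty^{-1}U^\top$. This proves (b). ∎

**Proof of Corollary 1** Apply Theorem 1a to the data matrix $\tilde X=[X,\sigma I,-y]$, which has rank $N$. The trained Gaussian converges to the Gaussian on $\operatorname{null}(\tilde X)$ with density proportional to
$$
\exp\Big(-\tfrac12\big[(w-\tau\mu_0)^\top\Sigma_0^{-1}(w-\tau\mu_0)+\|\xi\|^2+\tau^2\big]\Big).
$$
Because $X$ is onto, $\tau$ does not vanish identically on this subspace, so its limiting variance is positive. Conditioning on $\tau=1$ therefore commutes with the limit. Setting $\tau=1$ in the density gives the law of $(w,\xi)\sim\mathcal N(\mu_0,\Sigma_0)\otimes\mathcal N(0,I)$ conditioned on $Xw+\sigma\xi=y$. ∎

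### S1.2 Arbitrary Parametrizations (Proof of Theorem 2)

#### S1.2.1 Lower Bound

For generic data, Sard's theorem will show that the parametrization can tilt the supporting hyperplane of a limiting Gaussian with a small change of parameters. We then apply Lemma S2 to a nearby observation.

**Regression Coordinates** Let $W$ select the coordinates $2,\dots,P$, and work on the open set $\Theta'=\{\theta:Q(\theta)\succ0\}$. Put $\zeta=(w_2,\dots,w_P,1)$ and regress $w_1$ on $\zeta$ under $q_\theta$:
$$
\tilde Q=\mathbb E[\zeta\zeta^\top]\succ0,\qquad h=\tilde Q^{-1}\mathbb E[\zeta w_1],\qquad f=\mathbb E(w_1-h^\top\zeta)^2=\frac{\det\Sigma}{\det Q}\ge0.
$$
These are smooth functions on $\Theta'$.

For a vector $b\in\mathbb R^P$, let $b'$ denote its first $P-1$ entries. Associate with $b$ the observation $x=(1,-b')$, $y=b_P$, whose residual is $w_1-b^\top\zeta$. With $d=h(\theta)-b$, orthogonality of the regression residual gives
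$$
2\bar\ell_b=f+d^\top\tilde Qd,\qquad v_b=f+d'^\top Qd',\qquad1-\rho_b=f/v_b. \tag{S7}
$$

Rescaling an observation only rescales time, so every observation with $x_1\neq0$ reduces to this form. By Sard's theorem [15], the critical values of the $C^\infty$ map $h:\Theta'\to\mathbb R^P$ have measure zero. It therefore suffices to treat the observation associated with a vector $b_\star$ that is not a critical value.

**A Finite Limit Point** Suppose $\|\theta_t\|\not\to\infty$. Then $\theta_{t_j}\to\theta_\star$ for some sequence $t_j\to\infty$. Closedness gives $\theta_\star\in\Theta$, and
$$
\Sigma(\theta_\star)=\Sigma_\infty\succeq c_0\,\mathcal C_x(\Sigma_0).
$$
The kernel of the right side is spanned by $x\notin\operatorname{range}(W)$, so $\theta_\star\in\Theta'$. The loss vanishes at $\theta_\star$, so (S7) gives $f(\theta_\star)=0$ and $h(\theta_\star)=b_\star$. Hence the Jacobian $Dh(\theta_\star)$ is onto.

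**A Gradient Inequality** On a small closed ball around $\theta_\star$, we have $Q\succeq\alpha I$ for some $\alpha>0$, and $\|Dh^\top\tilde Qu\|\ge c\|u\|$ for all $u\in\mathbb R^P$.

We may also assume $\|\nabla f\|\le C\sqrt f$ on this ball. Indeed, $\nabla f(\theta_\star)=0$ because $f\geq 0$. If $C_1$ bounds the Hessian of $f$ near $\theta_\star$, then for all $\theta$ sufficiently close to $\theta_\star$,
$$
0\le f\big(\theta-\nabla f(\theta)/C_1\big)\le f(\theta)-\frac{\|\nabla f(\theta)\|^2}{2C_1}.
$$

Differentiating (S7) now gives, on the ball and with constants independent of $b$,
$$
\|\nabla\bar\ell_b\|\ge c\|d\|-C\|d\|^2-C\sqrt f.
$$
Shrink the ball to a radius $2s$, and restrict $b$ to a neighborhood of $b_\star$, so that $C\|d\|\le c/4$ throughout. If $\rho_b>1-\delta$ with $\delta\le1/2$, then (S7) gives $f\le2\delta\|Q\|\|d\|^2$. For a sufficiently small fixed $\delta$, it follows that $\|\nabla\bar\ell_b\|\ge c\|d\|/2$ and $\bar\ell_b\le C\|d\|^2$. So there is $g>0$, independent of $b$ in this neighborhood, such that on the ball
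$$
\rho_b>1-\delta\quad\Longrightarrow\quad\|\nabla\bar\ell_b\|\ge g\sqrt{\bar\ell_b}.
$$

**Changing the Observation** Fix $b$ in this neighborhood with $b'\ne b_\star'$, so close to $b_\star$ that $4\bar\ell_b(\theta_\star)<g^2s^2$. For large $j$, the point $\theta_{t_j}\in\mathcal I$ lies within distance $s$ of $\theta_\star$ and satisfies the same strict inequality. Lemma S2 therefore applies to $\theta_{t_j}$ and the observation associated with $b$.

Since $v_b(\theta_{t_j})\to v_b(\theta_\star)>0$, the lemma and (S7) yield $M(\theta_{t_j})\ge c/f(\theta_{t_j})$. At nondegenerate points of the ball,
$$
f=\frac{\det\Sigma}{\det Q}\le C\lambda_{\min}(\Sigma)\le \frac{C}{\kappa}.
$$
Hence $M(\theta_{t_j})\ge c\,\kappa(\theta_{t_j})$, which proves the dichotomy.

Finally, if $\bar\ell(\theta_t)=O(t^{-1-\epsilon})$, then $\theta_t$ is bounded by Lemma S1. This proves (a). ∎

#### S1.2.2 Matching Construction

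We compose the inverse factor with polynomial maps that speed up its flow without changing its trajectories.

Given $m\ge1$, define symmetric traceless matrices of size $2^m$ by
$$
E_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-i)},\qquad i=1,\dots,m.
$$
They satisfy $E_iE_j+E_jE_i=2\delta_{ij}I$. So the map $\phi:\mathbb R^{2^m}\to\mathbb R^m$ with $\phi_i(\vartheta)=\vartheta^\top E_i\vartheta$ satisfies
$$
D\phi\,D\phi^\top=4\|\vartheta\|^2I.
$$
For a unit vector $u$, the matrix $\sum_iu_iE_i$ is a traceless symmetric involution. It follows that $\|\phi(\vartheta)\|\le\|\vartheta\|^2$, and that $\phi(\vartheta)=\|\vartheta\|^2u$ on its nonzero $+1$ eigenspace. In particular, $\phi$ is onto.

Compose $k$ such maps of suitable dimensions to obtain a surjective polynomial map $B=\Phi(\vartheta)\in\mathbb R^{P\times P}$. The input to the $j$-th map, counted from the output, has norm at least $\|B\|_F^{2^{-j}}$. The chain rule gives
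$$
D\Phi\,D\Phi^\top=\chi(\vartheta)I,\qquad\chi(\vartheta)\ge\|B\|_F^{2(1-2^{-k})}.
$$

Take a free mean and $\Sigma=(B^\top B)^{-1}$ on $\{\det\Phi\ne0\}$. This satisfies Definition 1, because $\|\Sigma\|\le\beta$ is equivalent to the closed condition $B^\top B\succeq I/\beta$.

Gradient flow in $\vartheta$ gives $\dot B=-\chi\,\nabla L(B)$, a time change of the flow in Theorem 1. Thus $\Sigma_t$ is bounded and the flow exists for all time. Since $\|X\|_F\le\|XB^{-1}\|_F\|B\|_F$, we have $\|B\|_F^2\ge\|X\|_F^2/(2L)$. With (S4),
$$
\dot L=-\chi\|\nabla L(B)\|_F^2\le-cL^{2+2^{-k}},\qquad\text{so}\qquad L=O\big(t^{-1/(1+2^{-k})}\big).
$$
The trace bound in Theorem 1a then gives $\Sigma_t\to\mathcal C_X(\Sigma_0)$. The mean part of the loss decays exponentially. Choosing $2^{-k}\le\epsilon$ proves (b). ∎

### S1.3 Equivariant Parametrizations (Proof of Theorem 3)

#### S1.3.1 Lower Bound

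Here rotations supply the tilting directions that Sard's theorem supplied before. Their cost in parameter space is at most proportional to $\|\theta\|$.

**Constants** Since $\Sigma_t$ converges to a matrix of rank $P-1$, there are $\alpha,\beta>0$ such that, for all large $t$, its eigenvalues $\lambda_1\le\dots\le\lambda_P$ satisfy
$$
4\alpha\le\lambda_2\le\lambda_P\le\beta.
$$
Let $C_\Sigma>0$ bound the Jacobian of $\Sigma$ on $\{\|\Sigma\|\le2\beta\}$, and put $s=\min\{1,\alpha/C_\Sigma\}$. A continuous representation of $SO(P)$ is smooth. So there is $C_\pi>0$ with $\|d\pi(\Omega)\|\le C_\pi$ for all skew-symmetric $\Omega$ with $\|\Omega\|\le1$. Choose $c_1\in(0,1/2]$ such that
$$
2(1+\beta)c_1<\alpha s^2/C_\pi^2.
$$

Fix a large $t$, and write $\theta=\theta_t$ and $R=1+\|\theta\|$. Since $\kappa\le\beta/\lambda_1$, inequality (6) follows once we show $M(\theta)\ge c/(\lambda_1R^2)$ with $c$ independent of $t$. If $\lambda_1>c_1/R^2$, this holds because $M\ge c_0$. So assume $\lambda_1\le c_1/R^2$.

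**A Tilted Observation** Let $u_1,u_2$ be orthonormal eigenvectors of $\Sigma(\theta)$ for $\lambda_1,\lambda_2$. Consider the new observation
$$
x=u_1\cos\varphi+u_2\sin\varphi,\qquad\sin^2\varphi=c_1/R^2,\qquad y=x^\top\mu(\theta).
$$
The mean has its own parameters and zero residual, so it does not move. Thus $\bar\ell=v/2$ and $\nabla\bar\ell=\nabla v/2$ along the flow from $\theta$ on this observation.

Let the columns of $W$ be an orthonormal basis of $x^\perp$. At $\theta$, the eigenvalues of $Q$ are $\lambda_1\sin^2\varphi+\lambda_2\cos^2\varphi$ and $\lambda_3,\dots,\lambda_P$. Therefore
$$
2\alpha I\preceq Q\preceq\beta I,\qquad\frac{4\alpha c_1}{R^2}\le v\le\frac{(1+\beta)c_1}{R^2},\qquad1-\rho=\frac{\det\Sigma}{v\det Q}\le\frac{2\lambda_1}{v}\le\frac{\lambda_1R^2}{2\alpha c_1}. \tag{S8}
$$
Along a path of length at most $s$ from $\theta$, the covariance moves by at most $C_\Sigma s\le\alpha<\beta$. In particular it never leaves the set on which the Jacobian bound holds. At every point $\theta'$ of such a path, $Q\succeq\alpha I$ and $\|\theta'\|\le R$.

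**A Gradient Inequality** For a unit vector $n\perp x$, let $\Omega=xn^\top-nx^\top$. By equivariance,
$$
\big\langle\nabla v(\theta'),\,d\pi(\Omega)\theta'\big\rangle=x^\top(\Omega\Sigma-\Sigma\Omega)x=2n^\top\Sigma x.
$$
Maximizing over $n$ gives $\|\nabla\bar\ell\|\ge\|r\|/(C_\pi R)$. If $\rho>1/2$, then $\|r\|^2\ge\alpha\rho v\ge\alpha\bar\ell$. So conditions 1 and 2 of Lemma S2 hold with $\delta=1/2$ and $g=\sqrt\alpha/(C_\pi R)$.

By (S8) and the choice of $c_1$, we have $4\bar\ell(\theta)=2v<g^2s^2$. The lemma and (S8) now give
$$
M(\theta)\ge\frac{c_0c_1\alpha^2}{\beta\,\lambda_1R^2},
$$
which proves (6).

**The Rate** Return to the original observation and its trajectory. Since $2\bar\ell\ge\lambda_1\|x\|^2$ and $\lambda_P\ge4\alpha$, we have $\kappa(\theta_t)\ge c/\bar\ell(\theta_t)$ for large $t$. If $M\le C\kappa^a$, then (6) gives
$$
(1+\|\theta_t\|)^2\,\bar\ell(\theta_t)^{1-a}\ge c. \tag{S9}
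$$
Put $\nu=1/(2-a)<1$, and suppose $\bar\ell(\theta_t)=o(t^{-\nu})$. Lemma S1 gives $1+\|\theta_t\|=o(t^{(1-\nu)/2})$. The left side of (S9) is then $o(t^{1-\nu-\nu(1-a)})=o(1)$, a contradiction. This proves (a). ∎

#### S1.3.2 Matching Construction

Let $p=1/(1-a)\ge1$, $T=B^\top B$ and $\Sigma=T^{-p}$. We use the Daleckii–Krein formula [16, Section V.3]. For a smooth scalar function $\psi$, and in an eigenbasis of $T$ with eigenvalues $m_i$, the derivative of $T\mapsto\psi(T)$ multiplies entry $(i,j)$ by the divided difference $(\psi(m_i)-\psi(m_j))/(m_i-m_j)$. This is read as $\psi'(m_i)$ when $m_i=m_j$.

**Structural Conditions** Definition 1 holds as in Section S1.2.2. Equivariance holds with $B\mapsto BO^\top$. The derivative of $B\mapsto T^{-1}$ has norm at most $2\|T^{-1}\|^{3/2}$. By the formula above, the derivative of $T^{-1}\mapsto T^{-p}$ has norm at most $p\|T^{-1}\|^{p-1}$. So Assumption 2 holds.

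For $a=0$, the remaining claims follow from Theorem 1a. From now on let $P=2$, and rescale the observation so that $\|x\|=1$.

**Dynamics** In an eigenbasis of the current $T$, gradient flow in $B$ on $L=\frac12x^\top T^{-p}x$ gives
$$
\dot T_{ij}=J_{ij}x_ix_j,\qquad J_{ij}=(m_i+m_j)\frac{m_j^{-p}-m_i^{-p}}{m_i-m_j},\qquad J_{ii}=2p\,m_i^{-p}.
$$
The diagonal entries of $\dot T$ are nonnegative, so $\operatorname{tr}T^{-1}$ is nonincreasing. Hence $\Sigma_t$ is bounded and the flow exists for all time.

The loss $L$ is homogeneous of degree $-2p$ in $B$. Euler's identity and Cauchy–Schwarz give
$$
\frac d{dt}\|B\|_F^2=4pL,\qquad\dot L\le-\frac{4p^2L^2}{\|B\|_F^2}.
$$
So $L\|B\|_F^{2p}$ is nonincreasing, and therefore $\dot L\le-cL^{2+1/p}$. This yields $L=O(t^{-1/(2-a)})$. The mean part of the loss again decays exponentially.

**Three Monotone Quantities** Write $m_1=me^{\omega}$ and $m_2=me^{-\omega}$ with $\omega\ge0$. Set $H=\sinh(p\omega)/\sinh\omega$, with $H=p$ at $\omega=0$. Then
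$$
J_{11}=2pm^{-p}e^{-p\omega},\qquad J_{12}=2m^{-p}H\cosh\omega,\qquad J_{22}=2pm^{-p}e^{p\omega}.
$$
Convexity of $\sinh$ and concavity of $\tanh$ on $[0,\infty)$ give $H\ge p$ and $H\cosh\omega\le p\cosh(p\omega)$. Hence
$$
J_{11}\le J_{12}\le\tfrac12(J_{11}+J_{22})\le J_{22}.
$$
Let $n$ be a fixed unit vector orthogonal to $x$, and orient the eigenbasis so that $n=(-x_2,x_1)$. Direct calculation gives
$$
\begin{aligned}
\tfrac d{dt}\,n^\top Tn&=x_1^2x_2^2\,(J_{11}+J_{22}-2J_{12})\ \ge0,\\
\tfrac d{dt}\,n^\top T^pn&=4x_1^2x_2^2\,m^{-1}(p^2-H^2)\cosh\omega\ \le0,\\
\tfrac d{dt}\,(n^\top Tx)^2&=2x_1^2x_2^2\,(m_2-m_1)\big[(J_{12}-J_{11})x_1^2+(J_{22}-J_{12})x_2^2\big]\ \le0.
\end{aligned}
$$

**The Limit** By Jensen's inequality and the second line,
$$
(n^\top T_tn)^p\le n^\top T_t^pn\le n^\top T_0^pn.
$$
By the first line, $n^\top T_tn$ therefore increases to a finite limit $m_\infty$ with
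$$
(n^\top T_0n)^p\le m_\infty^p\le n^\top T_0^pn.
$$
By the third line, $n^\top T_tx$ is bounded. Also $x^\top T_tx\to\infty$, because $(x^\top T_tx)^{-p}\le2L\to0$. Inverting $T_t$ in the basis $(x,n)$ gives $T_t^{-1}\to nn^\top/m_\infty$, and so $\Sigma_t\to nn^\top/m_\infty^p$.

By (2), the posterior covariance is $nn^\top/(n^\top T_0^pn)$. The ratio of the limiting variance to the posterior variance thus satisfies
$$
1\le\frac{n^\top T_0^pn}{m_\infty^p}\le\frac{n^\top T_0^pn}{(n^\top T_0n)^p}\le\Big(\frac{\lambda_{\max}(T_0)}{\lambda_{\min}(T_0)}\Big)^{p-1}=\kappa^{a}.
$$
So Assumption 1 holds with $c_0=1$, and $M\le\kappa^a$. This proves (b). ∎
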